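# A Sharp $k^{-3/2}$ Barrier for Bounded-Memory Line Search in Proximal Methods with Momentum at Most One

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal iteratively reweighted nuclear norm method with extrapolation uses a line search to select two extrapolation coefficients and a step size. We ask how fast the best possible selection is. Assume that the momentum coefficient lies in $[0,1]$, that the other parameters lie in fixed ranges, and that the line search compares objective values with memory $M$. For every horizon $K\ge M$ we construct an instance with a smooth convex loss on which every accepted sequence has error $\Omega(LR^2M^{-1/2}K^{-3/2})$, even if its parameters are chosen with full knowledge of the problem. Here $L$ is the smoothness constant and $R$ is the initial distance. For convex objectives and the Zhang–Hager test, an explicit rule with a small constant step size attains this order, up to a term caused by the sufficient decrease constant, which we also determine. Without that term, halving the error of a strongly convex problem with condition number $\kappa$ takes $\Theta(\kappa^{1/2}+M^{-1/3}\kappa^{2/3})$ iterations. The lower bound also shows that FISTA with function-value restart loses the accelerated rate. The barrier disappears if the extrapolation coefficients may be arbitrarily large.

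**Keywords:** proximal iteratively reweighted method; extrapolation; nonmonotone line search; adaptive restart; iteration complexity

**MSC:** 65K05; 90C25; 90C26; 90C60

## 1. Introduction

### 1.1. Problem Description

Consider the problem

$$\min_{X\in\mathbb R^{m\times n}}\ \Psi(X):=f(X)+\sum_{i=1}^m g(\sigma_i(X)),\qquad m\le n, \tag{1}$$

where $\nabla f$ is $L$-Lipschitz and $g$ is concave on $[0,\infty)$ with a positive Lipschitz derivative. Starting from $X^{-1}=X^0$, the method PIRNNE-LS of Ge, Zhang, Zhang and Cui [1] iterates

$$\begin{aligned}
Y^k&=X^k+\alpha_k(X^k-X^{k-1}),\qquad Z^k=X^k+\beta_k(X^k-X^{k-1}),\\
X^{k+1}&\in\arg\min_X\ \sum_i g'(\sigma_i(X^k))\,\sigma_i(X)+\frac1{2\mu_k}\|X-Y^k+\mu_k\nabla f(Z^k)\|^2 .
\end{aligned}\tag{2}$$

Unmarked norms are Euclidean or Frobenius. The update subtracts $\mu_kg'(\sigma_i(X^k))$ from the $i$-th singular value of $Y^k-\mu_k\nabla f(Z^k)$ and truncates at zero.

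Put $E_0=\tilde E_0=\Psi(X^0)$ and, as in the analysis of [1],

$$E_{k+1}=\Psi(X^{k+1})+\frac{\delta}{4\mu_k}\|X^{k+1}-X^k\|^2,\qquad \delta\in[0,1).$$

The acceptance test and the update of the reference value are

$$E_{k+1}\le\tilde E_k-\frac d2\|X^{k+1}-X^k\|^2,\qquad \tilde E_{k+1}=p_kE_{k+1}+(1-p_k)\tilde E_k, \tag{3}$$

where $p_k\in[p,1]$ and $p>0$. We also allow $d=0$. When $\delta=0$, this is the Zhang–Hager test on objective values, and $p=1$ gives the monotone test.

The motivation of [1] is that no counterpart of Nesterov's optimal parameters is known for (2), and that an adaptive selection might replace it. This raises a basic question: **what is the best rate that any selection passing (3) can achieve?** The question is already meaningful when $f$ is convex, $g$ is linear and a minimizer exists. We call these *convex instances*.

### 1.2. Related Work

Reweighted nuclear norm iterations were developed in [2], and the two extrapolations were added in [3]. A line search on a potential of this type appears in [4]. The two standard nonmonotone tests are due to Grippo, Lampariello and Lucidi [5] and to Zhang and Hager [6]. The results in [1,4,7] give convergence and local rates under the Kurdyka–Łojasiewicz property. Complexity analyses such as [8] show that nonmonotone searches retain the usual unaccelerated bounds.

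FISTA [9] has the form (2) and converges as $O(k^{-2})$, but it need not pass (3). Its monotone variants [10,11] retain this rate by carrying an additional sequence, so they no longer have the form (2). The adaptive restart of O'Donoghue and Candès [12] does have that form. Accelerated guarantees are known for modified restart tests [13] and for a gradient-based test in dimension one [14]. We know of no earlier bound of order better than $1/k$, on general convex problems, for a monotone sequence (2) with $\alpha_k\le1$.

On the negative side, the classical oracle bound is $\Omega(k^{-2})$ [15]. Stronger obstructions are known for constant heavy-ball parameters [16], particular conjugate gradient formulas [15,17], and step-size schedules without momentum [18,19]. Those results restrict how the parameters are computed. Ours restricts only their ranges and the test that the iterates pass.

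### 1.3. Our Contribution

Call the parameters *admissible* if

$$\alpha_k\in[0,1],\qquad \beta_k\in[0,\beta_{\max}],\qquad \mu_k\in[\mu_{\min},\mu_{\max}],\quad \mu_{\min}>0 .$$

Suppose that $\delta=0$, $d\le L$, $\beta_{\max}\ge1$, and $L\mu_{\min}$ is a small constant. We prove that the best worst-case error of admissible sequences passing (3) on convex instances is

$$\Theta\!\left(R^2\Big[\frac{L}{K^2}+\frac{L\sqrt p}{K^{3/2}}+\frac{pd}{K}\Big]\right), \tag{4}$$

where $R$ is the distance from $X^0$ to the solution set. The first term is Nesterov's rate, and the last is elementary. The middle term is the main finding.

- Theorem 1 attains (4) by an explicit rule, for every $\delta\in[0,1)$. For $p=1$ the rule is FISTA with a descent restart and a growing cap on the length of each run.
- Theorem 2 gives the lower bound for all admissible parameter sequences at once. It applies to every penalty $g$ in (1), both standard nonmonotone tests, and function-value restart.
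- Proposition 2 shows that the restriction on the extrapolation cannot simply be dropped. With unbounded coefficients, a monotone sequence (2) attains $O(k^{-2})$ on convex instances.

Formula (4) remains valid for $\delta\le(pK)^{-1/2}$. For fixed $\delta>0$ and very small $d$, our upper and lower bounds do not match.

Section 2 collects preliminaries, Section 3 describes the method, and Section 4 proves the bounds. Section 5 concludes.

## 2. Preliminaries

### 2.1. Line Searches with Bounded Memory

**Definition 1.** Let $M\ge1$. A sequence has *memory $M$* if, for every $k\ge1$ with $\alpha_k>1/2$, there are weights $\pi_0,\dots,\pi_{k-1}\ge0$ such that

$$\sum_{i<k}\pi_i=1,\qquad \sum_{i<k}\pi_i(k-i)\le M,\qquad E_k\le\sum_{i<k}\pi_iE_i .$$

A sequence passing (3) has memory $1/p$. Indeed, $\tilde E_{k-1}$ is an average of earlier values in which delays greater than $l$ have total weight at most $(1-p)^l$. Comparison with the largest of the last $M$ values [5] gives memory $M$. Function-value restart [12] has memory $1$ with $\delta=0$, since it sets $\alpha_k=0$ whenever $E_k>E_{k-1}$.

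### 2.2. Proximal Gradient Steps and the Moreau Envelope

From here to the end of Section 4.1, the instance is convex. Only convexity of the regularizer is used, so the nuclear norm may be replaced by any finite convex function.

Fix $\mu\le1/L$, put $F=\mu\Psi$ and $F^*=\min F$, and let $\mathcal T$ be the proximal gradient map with step $\mu$. For $x^+=\mathcal Ty$ and every $u$, the descent lemma and convexity give

$$F(x^+)\le F(u)+\langle y-x^+,x^+-u\rangle+\frac{\mu L}2\|y-x^+\|^2\le F(u)+\frac12\|y-u\|^2-\frac12\|x^+-u\|^2 . \tag{5}$$

Let $y=x+\tau(z-x)$ with $\tau\in(0,1]$, and put $z^+=x+(x^+-x)/\tau$. Applying (5) at $(1-\tau)x+\tau u$ yields

$$F(x^+)-F(u)+\frac{\tau^2}2\|z^+-u\|^2\le(1-\tau)(F(x)-F(u))+\frac{\tau^2}2\|z-u\|^2 . \tag{6}$$

Let $t_1=1$ and $t_{i+1}=\frac12+\sqrt{t_i^2+\frac14}$. Set $a_0=0$ and $a_i=(t_i-1)/t_{i+1}$ for $i\ge1$. A *run* from $x_0$ is the FISTA sequence

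$$x_{i+1}=\mathcal T(x_i+a_iv_i),\qquad v_i=x_i-x_{i-1},\qquad v_0=0 .$$

Write $F_i=F(x_i)$ and $\omega_i=F_0-F_i$. Parts (i) and (ii) of the next lemma are standard; see [9] for the argument behind (ii).

**Lemma 1.** Every run has the following properties.

- (i) $F_i+\frac12\|v_i\|^2$ is nonincreasing. In particular, $\|v_i\|^2\le2\omega_i$.
- (ii) $F_k\le F(u)+2\|x_0-u\|^2/k^2$ for all $u$ and $k\ge1$. Also $\|x_k-x^*\|\le\|x_0-x^*\|$ for every minimizer $x^*$.
- (iii) If $i\le k$, then $\omega_i\le16\omega_k$ and $\|x_i-x_0\|\le6k\sqrt{\omega_k}$.

**Proof.** For (i), take $u=x_i$ in (5).

For (ii), apply (6) with $\tau=1/t_{i+1}$, $z_0=x_0$ and $z_i=x_{i-1}+t_iv_i$. Since $t_{i+1}^2-t_{i+1}=t_i^2$, the inequalities telescope to

$$t_k^2(F_k-F(u))+\tfrac12\|z_k-u\|^2\le\tfrac12\|x_0-u\|^2 .$$

Both claims follow, because $t_k\ge k/2$ and $x_k$ is a convex combination of $z_1,\dots,z_k$.

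For (iii), let $\bar\omega=\omega_j=\max_{i\le k}\omega_i$. By (i), $\|x_i-x_0\|\le k\sqrt{2\bar\omega}$ for $i\le k$. Taking $u=x_0+(x_j-x_0)/8$ in (ii) gives $\omega_k\ge\bar\omega/8-\bar\omega/16$. $\square$

For $\lambda>0$, define

$$F_\lambda(x)=\min_u\Big\{F(u)+\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad q=\nabla F_\lambda,\qquad D_\lambda=F-F_\lambda,\qquad \Phi=D_\lambda+\frac\lambda4\|q\|^2 .$$

The envelope $F_\lambda$ is convex and has the same minimizers and minimum as $F$. Moreover [20],

$$q(x)\in\partial F(x-\lambda q(x)),\qquad \langle q(x)-q(x'),x-x'\rangle\ge\lambda\|q(x)-q(x')\|^2 . \tag{7}$$

The envelope serves only as a tool of analysis, as it does in [21], and is never computed.

**Lemma 2.** For every $x$, with $q=q(x)$:

- (i) $F(x-cq)\le F(x)-c\|q\|^2$ for $0\le c\le\lambda$.
- (ii) $\frac\lambda2\|q\|^2\le D_\lambda(x)\le\Phi(x)\le\frac32D_\lambda(x)$.
- (iii) $D_\lambda(x)/\lambda$ is nonincreasing in $\lambda$.
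- (iv) A run satisfies $\omega_k\ge k^2\Phi(x_0)/(6\lambda)$ whenever $k^2\le\lambda$.

**Proof.** By (7), $F(x)-F(x-\lambda q)\ge\lambda\|q\|^2$. This gives (ii), and convexity gives (i).

For $s\in(0,1]$, using the point $x-s\lambda q$ in the definition of $F_{s\lambda}$ gives $D_{s\lambda}(x)\ge sD_\lambda(x)$. This is (iii).

Finally, Lemma 1(ii) gives $\omega_k\ge D_{k^2/4}(x_0)$, so (iv) follows from (ii) and (iii). $\square$

## 3. The Proposed Method

The method concatenates runs of capped length. When a run fails the test, it is cut at a point selected from the function values already computed. Put $\eta=10^{-6}$. The absolute constant $C_0$ is fixed in the proof of Theorem 1. We have not optimized any constant.

---

**Algorithm 1** Capped restart for (2)–(3)

Choose $\mu>0$ with $\mu(L+d)\le10^{-7}$. Use $\mu_k\equiv\mu$ and $p_k\equiv p$, and put $M=1/p$.

**Step 0.** Perform a run of $\lceil M/32\rceil$ steps from $X^0$ and keep all its points. Set $T=\lceil M\rceil$.

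**Step 1.** Start a run at the current iterate. Compute $x_1,x_2,\dots$, testing each by (3), until $x_k$ fails or $k=T$. Call $k$ the *cost* of the run.

**(1a)** If no point failed, keep $x_1,\dots,x_T$.

**(1b)** Otherwise keep $x_1,\dots,x_j$, where $j\in\{1,\dots,k-1\}$ is the largest index with

$$F_k-F_j+\eta\,\frac{k-j}k\,\omega_k\ \ge\ \frac{\eta M}{2k}\,\omega_k . \tag{8}$$

Discarded points do not enter the reference value $\tilde E$.

**Step 2.** Double $T$ if the runs with the present cap have total cost at least $C_0T^2/M$ and $8d\mu T\le\eta M$. Return to Step 1.

---

The kept points are $X^1,X^2,\dots$. They satisfy (2) with $\alpha_k=\beta_k\in[0,1)$. Throughout the algorithm,

$$T\ge M,\qquad 4d\mu T\le\eta M . \tag{9}$$

**Lemma 3.** (Well-definedness) A run cannot fail at a step $k\le1+M/32$. If it fails at a step $k\le T$, an index satisfying (8) exists. For $p=1$, the selected index is $k-1$.

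**Proof.** Let $I$ be geometric on $\{1,2,\dots\}$ with mean $M$, and put $\Gamma=\mathbb EF_{(k-I)_+}-F_k$.

At the start of the run, $\mu\tilde E\ge F_0$, because the last kept point passed (3). Within the run, the scaled potential is

$$F_i+\frac\delta4\|v_i\|^2=\Big(1-\frac\delta2\Big)F_i+\frac\delta2\Big(F_i+\frac12\|v_i\|^2\Big).$$

By Lemma 1(i), the scaled reference value for $x_k$ exceeds its scaled potential by at least $(1-\delta/2)\Gamma$. Since $\|v_k\|^2\le2\omega_k$, failure implies

$$\Gamma<2d\mu\,\omega_k . \tag{10}$$

If $k-1\le M/32$, then $\mathbb P(I<k)\le1/32$. Lemma 1(iii) gives $\Gamma\ge\frac{31}{32}\omega_k-\frac{15}{32}\omega_k=\omega_k/2$, which contradicts (10).

Now let $k-1>M/32$, and suppose that (8) fails for every $j$. On the event $I<k$,

$$F_{k-I}-F_k\ge\eta(I-M/2)\,\omega_k/k .$$

On the event $I\ge k$, the corresponding inequality holds in conditional expectation. Indeed, the left side is then $F_0-F_k=\omega_k$, while $\mathbb E[I\mid I\ge k]=k-1+M\le33k$. Hence $\Gamma\ge\eta M\omega_k/(2k)$, which contradicts (9) and (10). When $p=1$, we have $I=1$, and this argument uses only $j=k-1$. $\square$

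**Remark 1.** The kept sequence passes (3), so it is an execution of PIRNNE-LS in which each first trial is accepted. For $p<1$, the parameters are found by looking ahead along the run. Theorem 1 accounts for this work.

## 4. Convergence Analysis

### 4.1. Convergence Rate of the Proposed Method

A run that reaches its cap decreases $F$ substantially. The next lemma shows that a run that is cut decreases $\Phi$ instead.

**Lemma 4.** Let $\lambda=240T^2$ and $\mu L\le10^{-7}$. Every run satisfies

$$\Phi(x_T)\le(1+4\mu LT/\lambda)\,\Phi(x_0), \tag{11}$$

and, for $0\le j<k\le T$,

$$\Phi(x_0)-\Phi(x_j)\ \ge\ F_k-F_j+\eta\,\frac{k-j}k\,\omega_k . \tag{12}$$

**Proof.** Define $c_0=0$ and $c_{i+1}=a_ic_i+1$. We have $\frac12\le t_{i+1}-t_i\le\frac58$. Induction gives $c_i\ge\frac49t_{i+1}$ for $i\ge1$, since

$$c_{i+1}\ge1+\tfrac49(t_i-1)=\tfrac49\big(t_i+\tfrac54\big)\ge\tfrac49t_{i+2}.$$

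Also $1-a_i\ge3/(2t_{i+1})$. Therefore

$$i/5\le c_i\le i,\qquad (1-a_i)c_i\ge2/3\qquad(i\ge1). \tag{13}$$

Write

$$q_i=q(x_i),\qquad e_i=q_i-q_{i-1},\qquad w_i=v_i+c_iq_{i-1},\qquad N_i=\tfrac12a_i^2\|v_i+c_iq_i\|^2 .$$

Thus $N_0=0$. If $F$ were affine, every $w_i$ would vanish.

*A one-step estimate.* Fix $1\le i\le T$ and put $\xi=a_{i-1}(v_{i-1}+c_{i-1}q_{i-1})$. Apply the first inequality in (5) with $u=x_{i-1}-c_iq_{i-1}$. Then $x_i-u=w_i$ and $y-x_i=q_{i-1}+\xi-w_i$. By Lemma 2(i),

$$F_i\le F_{i-1}+\langle q_{i-1},v_i\rangle+\langle\xi-w_i,w_i\rangle+\mu L\|q_{i-1}\|^2+\mu L\|\xi-w_i\|^2 .$$

Here $\langle\xi-w_i,w_i\rangle=N_{i-1}-\frac12\|w_i\|^2-\frac12\|\xi-w_i\|^2$. Convexity of the squared norm and (13) give

$$N_i=\frac12\|a_iw_i+a_ic_ie_i\|^2\le\frac{a_i}2\|w_i\|^2+\frac{c_i^2\|e_i\|^2}{2(1-a_i)}\le\frac12\|w_i\|^2-\frac{\|w_i\|^2}{3c_i}+c_i^3\|e_i\|^2 .$$

Consequently,

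$$F_i+N_i-F_{i-1}-N_{i-1}\le\langle q_{i-1},v_i\rangle-\frac{\|w_i\|^2}{3c_i}+c_i^3\|e_i\|^2+\mu L\|q_{i-1}\|^2 . \tag{14}$$

*First use of (14).* Convexity gives $F_\lambda(x_i)-F_\lambda(x_{i-1})\ge\langle q_{i-1},v_i\rangle$. By (7), Young's inequality and $c_i\le\lambda/2$,

$$\|q_i\|^2-\|q_{i-1}\|^2=\frac2{c_i}\langle e_i,w_i-v_i\rangle+\|e_i\|^2\le\frac{\|w_i\|^2}{\lambda c_i}-\frac{\lambda}{2c_i}\|e_i\|^2 .$$

Since $\lambda^2\ge8c_i^4$, these two facts and (14) imply

$$\Phi(x_i)+N_i\le\Phi(x_{i-1})+N_{i-1}+\mu L\|q_{i-1}\|^2 . \tag{15}$$

Sum (15) and use $\|q_i\|^2\le2\Phi(x_i)/\lambda$. Induction gives $\Phi(x_i)\le2\Phi(x_0)$ for $i\le T$, and then (11) follows.

*Second use of (14).* Expanding $\|w_i\|^2$ shows that

$$\langle q_{i-1},v_i\rangle-\frac{\|w_i\|^2}{3c_i}\le-\frac{\|v_i\|^2}{6c_i}-\frac{c_i}6\|q_{i-1}\|^2 .$$

By (7), $\|e_i\|\le\|v_i\|/\lambda$. Hence

$$F_i+N_i\le F_{i-1}+N_{i-1}-\frac{c_i}6\|q_{i-1}\|^2+\mu L\|q_{i-1}\|^2 . \tag{16}$$

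Add (15) for $i\le j$ and (16) for $j<i\le k$. The term $N_j$ cancels, leaving

$$\Phi(x_0)-\Phi(x_j)\ge F_k-F_j+\frac16\sum_{i=j+1}^kc_i\|q_{i-1}\|^2-\mu L\sum_{i<k}\|q_i\|^2 . \tag{17}$$

*Conclusion.* Put $Q=\|q_0\|$. Lemma 1(iii) and (7) give $\|q_i-q_0\|\le\sqrt{\omega_k}/(40k)$ for $i\le k$.

If $Q\ge\sqrt{\omega_k}/(20k)$, then $Q/2\le\|q_i\|\le3Q/2$. By (13), $\sum_{i=j+1}^kc_i\ge(k-j)k/10$. The last two terms of (17) therefore total at least

$$\frac{(k-j)kQ^2}{240}-\frac94\mu LkQ^2\ge\frac{(k-j)kQ^2}{480}\ge\eta\,\frac{k-j}k\,\omega_k .$$

If $Q<\sqrt{\omega_k}/(20k)$, we argue directly. Convexity of $F_\lambda$, (7) and Lemma 1(iii) give

$$\Phi(x_0)-\Phi(x_j)\ge F_0-F_j-\|x_j-x_0\|\Big(Q+\frac{Q+\|q_j\|}4\Big)\ge F_0-F_j-\frac{\omega_k}2=F_k-F_j+\frac{\omega_k}2 .$$

Thus (12) holds in both cases. $\square$

**Theorem 1.** Consider a convex instance and let $R=\operatorname{dist}(X^0,\arg\min\Psi)$. Let $p\in(0,1]$, $\delta\in[0,1)$, $d\ge0$ and $\mu(L+d)\le10^{-7}$. The iterates of Algorithm 1 pass (3) and satisfy, for all $K\ge1$,

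$$\Psi(X^K)-\min\Psi\le CR^2\Big(\frac1{\mu K^2}+\frac{\sqrt p}{\mu K^{3/2}}+\frac{pd}K\Big),$$

where $C$ is an absolute constant. The same bound holds for the latest kept iterate if $K$ counts all proximal gradient evaluations, including discarded ones.

**Proof.** At the start of a run with cap $T$, take $\lambda=240T^2$ and define

$$W=F-F^*+\frac TM\Phi,\qquad W_T=\frac{R^2M}{T^3}.$$

We claim that a run of cost $k$ decreases $W$ by at least

$$\frac{\eta\,kT}{12\lambda}\,\Phi(x_0). \tag{18}$$

If the run is cut, $F$ does not increase, and (8) and (12) show that $\Phi$ decreases by at least $\eta M\omega_k/(2k)$. Lemma 2(iv) then gives (18). If the run reaches its cap without failing, $F$ decreases by at least $T^2\Phi(x_0)/(6\lambda)$. By (11), $(T/M)\Phi$ increases by at most $4\mu LT^2\Phi(x_0)/\lambda$. This again gives (18).

By Lemma 1(ii), all iterates stay within distance $R$ of a minimizer. Convexity of $F_\lambda$ therefore gives $F-F^*\le D_\lambda+R\|q\|$. Since $T\ge M$,

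$$W\le\frac{2T}M\Phi+R\sqrt{2\Phi/\lambda},\qquad\text{so}\qquad \frac\Phi\lambda\ge\min\Big\{\frac{MW}{4T\lambda},\frac{W^2}{8R^2}\Big\}.$$

Together with (18), this yields an absolute constant $c>0$ such that

$$W_{\rm new}\le W-c\,k\,\frac M{T^2}\,W\min\{1,W/W_T\}. \tag{19}$$

Set $C_0=12/c$. If $W\le2^{16}W_T$ when the cap becomes $T$, then (19) gives $W\le W_T$ after runs of total cost $C_0T^2/M$.

This hypothesis holds for every cap. After Step 0, Lemma 1(ii) gives $F-F^*\le2^{11}R^2/M^2$. As $T\le2M$, we get $W\le4(F-F^*)\le2^{16}W_T$. Doubling $T$ multiplies $W$ by at most $12$, by Lemma 2(ii)–(iii), and divides $W_T$ by $8$.

During Step 0 the theorem follows from Lemma 1(ii). Otherwise, consider the current run, with cap $T$, and let $K'\ge K$ be the total cost through its end. All its points have $F-F^*\le W$, with $W$ evaluated at its start. By a geometric sum, the total cost up to the first time that the cost condition of Step 2 holds for this cap is at most $C'T^2/M$, where $C'\ge1$ is absolute.

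If $K'\le4C'T^2/M$, then $W\le2^{16}R^2M/T^3\le CR^2M^{-1/2}K^{-3/2}$.

If $K'>4C'T^2/M$, then doubling has been refused, so $T>\eta M/(8d\mu)$. Moreover, runs of total cost at least $K'/2$ have been completed since $W\le W_T$ first held. By (19), each such run of cost $k$ increases $1/W$ by at least $ckT/R^2$. Hence $W\le2R^2/(cKT)\le CR^2d\mu/(MK)$.

Dividing by $\mu$ completes the proof. $\square$

### 4.2. A Lower Bound for Every Parameter Selection

Put

$$\Lambda(K,M,\delta)=\max\Big\{\frac1{K^2},\ \frac1{M^{1/2}K^{3/2}+\delta K^2}\Big\}.$$

We first treat a smooth function $\varphi$ of a vector and the recursion

$$x_{k+1}=x_k+\alpha_k\Delta x_k-\mu_k\nabla\varphi(\hat x_k),\qquad \hat x_k=x_k+\beta_k\Delta x_k,\qquad x_{-1}=x_0=0, \tag{20}$$

where $\Delta x_k=x_k-x_{k-1}$. Memory is defined with $\varphi$ in place of $\Psi$.

**Proposition 1.** Let $\nu\in(0,1]$, $\bar\beta\ge0$ and $L'>0$. There is $c>0$ with the following property. For all $K,M\ge1$ and $\delta\ge0$, there is a $\sigma$-strongly convex function $\varphi$ with $L'$-Lipschitz gradient, $\sigma\ge c\Lambda(K,M,\delta)$ and $\varphi(0)>\min\varphi$, such that

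$$\varphi(x_k)-\min\varphi\ge\tfrac34(\varphi(0)-\min\varphi)\qquad(k\le K)$$

for every sequence (20) of memory $M$ with $\alpha_k\in[0,1]$, $\beta_k\in[0,\bar\beta]$ and $\mu_k\in[\nu,1]$.

As in classical lower bounds [15], the construction activates coordinates one at a time. A leading coordinate $s$ accelerates and repeatedly collides with a new coordinate at rest. A fast collision raises the objective by more than the line search allows. A weaker force then moves the new coordinate away, so that old collisions cannot mask later ones.

**Proof.** *Step 1: construction.* Put

$$n_0=\lceil4\bar\beta+2\rceil,\qquad h=\min\{1/(4n_0^2),\,L'/5\},\qquad C_1=10^5/\nu .$$

We choose, in this order, a large integer $C_2$, a small $\gamma>0$ and a large $C_*$. They depend only on $\nu,\bar\beta,L'$. Constants denoted by $C$ do not depend on $C_*$, $K$, $M$ or $\delta$. Let

$$V=4\big\lceil C_*(\sqrt{MK}+\delta K)\big\rceil .$$

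Assume $V\le K$; the other case is treated in Step 6. Define

$$\ell=\frac{V^2}{40},\quad J=\Big\lceil\frac{80K}V\Big\rceil,\quad \theta=\sqrt{\gamma/J},\quad \sigma=\frac\gamma{KV},\quad a=C_1\theta,\quad b=h\theta V .$$

For large $C_*$ we have $10\theta\le a\le b$. For $\zeta>0$, let $H_\zeta$ be the convex function with $H_\zeta(0)=0$ and $H_\zeta'(r)=\min\{\zeta,hr_+\}$. For $x=(s,y_1,\dots,y_J)$, set

$$\begin{aligned}
U(x)&=\sum_{j=1}^JH_b\big(\theta(s-j\ell)-y_j\big),\\
\varphi(x)&=-s+\frac\sigma2\|x\|^2+\sum_{j=1}^JH_a\big(2\theta(s-j\ell)-y_j\big)+U(x).
\end{aligned}$$

This function is $\sigma$-strongly convex, with $\sigma\ge c\Lambda(K,M,\delta)$. For small $\gamma$, its gradient has Lipschitz constant at most $\sigma+4h\le L'$.

Let $A_{j,k}\in[0,a]$ and $B_{j,k}\in[0,b]$ be the values of $H_a'$ and $H_b'$ in the $j$-th terms at $\hat x_k$. For a sequence $P$, define

$$[P]_0=0,\qquad [P]_{k+1}=\alpha_k[P]_k+\mu_kP_k,\qquad m_k=[1]_k .$$

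Then $|[P]_k|\le m_k\max_{i<k}|P_i|$, and (20) becomes

$$\Delta s_k=\Big[1-\sigma\hat s-\theta\sum_j(2A_j+B_j)\Big]_k,\qquad \Delta y_{j,k}=[A_j+B_j-\sigma\hat y_j]_k . \tag{21}$$

Let $k^*$ be the first $k\le K$ with $m_k>V-1$, or $K$ if there is none. In Steps 2–5 all indices are at most $k^*$, so $m_k\le V$.

*Step 2: $y_{j,k}$ and $\hat y_{j,k}$ are nonnegative.* Drop the index $j$ and put $\rho=2(1+\bar\beta)\sigma$. For small $\gamma$, we have $\rho V^2\le\nu/2$ and $\bar\beta\rho V\le1$. We show inductively that $y_k\ge0$ and $\Delta y_k\ge-\rho m_ky_k$.

These inequalities up to time $k$ imply $0\le\hat y_k\le(1+\bar\beta)y_k$. Hence

$$\Delta y_{k+1}\ge-\alpha_k\rho m_ky_k-\mu_k\rho y_k/2\ge-\rho(m_{k+1}-\nu/2)y_k .$$

It follows that $y_{k+1}\ge(1-\rho V)y_k\ge0$, and so $m_{k+1}y_{k+1}\ge(m_{k+1}-\nu/2)y_k$. This closes the induction.

*Step 3: velocity bounds.* Put $C_3=C_1+C_2+1$. We prove by induction that, for every $j$,

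$$[B_j]_k\le C_2\theta V,\qquad |\Delta s_k-m_k|\le\sqrt\gamma\,V,\qquad |\Delta y_{j,k}|\le C_3\theta V . \tag{22}$$

Suppose that (22) holds up to time $k$. For $i\le k$ and small $\gamma$,

$$|\Delta s_i|\le2V,\qquad \sigma|\hat s_i|\le2(1+\bar\beta)\gamma\le1,\qquad \sigma\hat y_{j,i}\le\theta . \tag{23}$$

For $(\vartheta,\zeta)=(\theta,b)$ or $(2\theta,a)$, let $r_i=\vartheta(s_i-j\ell)-y_{j,i}$. By (21) and (23),

$$\Delta r_{i+1}\le\alpha_i\Delta r_i+\mu_i(5\theta-A_{j,i}-B_{j,i}),\qquad\text{so}\qquad \Delta r_i\le5\theta V-[B_j]_i . \tag{24}$$

Also $|\Delta r_i|\le(4+C_3)\theta V$. Put $\bar r=\zeta/h+\bar\beta(4+C_3)\theta V$. Whenever $r_i\ge\bar r$, the corresponding force equals $\zeta$, and (24) gives

$$\Delta r_{i+1}\le(\Delta r_i)_+-\nu\zeta/2 .$$

An excursion above $\bar r$ therefore has at most $1+10\theta V/(\nu\zeta)$ increasing steps, including the step that enters it. Each has size at most $5\theta V$. Since $r_0<0$,

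$$r_i\le\bar r+5\theta V+\frac{50\theta^2V^2}{\nu\zeta}\qquad(i\le k).$$

For the two choices of $(\vartheta,\zeta)$, and large $C_*$, this gives

$$\theta(s_i-j\ell)-y_{j,i}\le C_4\theta V,\qquad 2\theta(s_i-j\ell)-y_{j,i}\le\theta\ell/8, \tag{25}$$

where $C_4=6+\bar\beta(4+C_3)+50/(\nu h)$ is affine in $C_2$.

Suppose now that $[B_j]_{k+1}>C_2\theta V$. Then $B_{j,k}>0$. The quantity $[B_j]$ starts at zero and increases by at most $b\le\theta V/2$ per step. Thus $k\ge C_2$, and $[B_j]_i>C_2\theta V/2$ for $k-C_2<i\le k$. For $\vartheta=\theta$, (24) and (25) give

$$\Delta r_k\le(5-C_2/2)\theta V,\qquad r_k\le(C_4+5C_2-C_2^2/2)\theta V .$$

Choose $C_2$ so large that both bounds are negative. Then $B_{j,k}=0$, a contradiction.

This proves the first bound in (22) at time $k+1$. The third follows from (21) and (23). So does the second, because

$$|\Delta s_{k+1}-m_{k+1}|\le(2+2\bar\beta+2C_1+C_2)\gamma V\le\sqrt\gamma\,V .$$

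*Step 4: the coordinate $s$ cannot retreat far.* If $s_k\ge j\ell+\ell/4$, the second bound in (25) gives $\theta(s_k-j\ell)-y_{j,k}\le-\theta\ell/8$. For large $V$, (24) then shows that the $j$-th term of $U$ vanishes at both $x_k$ and $\hat x_k$. The same holds if $s_k\le j\ell-\ell/4$, by Step 2 and (23).

Therefore, whenever $\operatorname{dist}(s_k,\ell\mathbb Z)\ge\ell/4$, all $B_{j,k}$ vanish. For small $\gamma$, (21) then gives

$$\Delta s_{k+1}\ge\alpha_k\Delta s_k+\nu/2 .$$

By (22), the backward speed is always at most $\sqrt\gamma V$. In such a region it decreases by at least $\nu/2$ per step until it vanishes. The backward displacement during one visit, including the entering step, is thus at most

$$\sqrt\gamma\,V\big(1+2\sqrt\gamma\,V/\nu\big)<\ell/4 .$$

Once $s$ is at least $j\ell+\ell/2$, for an integer $j$, it can therefore never fall below $j\ell+\ell/4$. Consequently,

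$$s_k\ge\max_{i\le k}s_i-5\ell/4 . \tag{26}$$

*Step 5: the line search limits the speed.* Suppose that $m_{k^*}>V-1$, and put $k_1=k^*-V/4$. Since $m_k$ increases by at most one per step,

$$m_k\ge3V/4-1,\qquad \Delta s_k\ge V/2\qquad(k_1\le k\le k^*).$$

In particular, $s_{k^*}\ge s_{k_1}+5\ell$. For $k_1\le k<k^*$ we also have $\alpha_km_k\ge3V/4-2>m_k/2$, so $\alpha_k>1/2$.

Let $j$ be the least integer with $j\ell\ge s_{k_1}+2\ell$. By (26) and $s_{k^*}\le2KV$, we have $1\le j\le J$. Let $k_2$ be the first index with $s_{k_2}>j\ell-2\bar\beta V$, and let $k_3$ be the first with $s_{k_3}\ge j\ell+V$. Then (26) and the speed bounds imply

$$k_1<k_2\le k_3<k^*,\qquad k_3-k_2\le n_0 .$$

No force acts on $y_j$ before time $k_2$. Hence $y_{j,k_3}\le n_0^2(a+b)\le\theta V/2$, and

$$U(x_{k_3})\ge H_b(\theta V/2)=h\theta^2V^2/8 . \tag{27}$$

We next bound this quantity from above, using the following facts.

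- By (22), (23) and $J\theta^2=\gamma$, the function $\varphi-U$ changes by at most $CV$ per step.
- By the same bounds, $0\le E_i-\varphi(x_i)\le C\delta V^2$.
- By (25), $U(x_i)\le CV^2$.
- If $k_2-V/160\le i<k_2$, then $j\ell-3\ell/4\le s_i\le j\ell$. Steps 2 and 4 give $U(x_i)=0$.

Apply Definition 1 at $k\in[k_2,k_3]$. By Markov's inequality, the indices below $k_2-V/160$ have total weight at most $160M/V$. Therefore

$$U(x_k)\le\max\big(\{0\}\cup\{U(x_i):k_2\le i<k\}\big)+C(MV+\delta V^2).$$

Iterating at most $n_0+1$ times gives $U(x_{k_3})\le C(MV+\delta V^2)$. Since $\theta^2\ge\gamma V/(81K)$, comparison with (27) yields

$$V^2\le C(MK+\delta KV).$$

This is false for large $C_*$. Hence $k^*=K$, and $s_k\le2KV$ for all $k\le K$.

*Step 6: the remaining error.* We have $\varphi(0)=0$ and $\varphi(x_k)\ge-s_k\ge-2\gamma/\sigma$. Evaluating $\varphi$ at $s=1/(2\sigma)$ and $y_j=2\theta s$ gives $\min\varphi\le-1/(4\sigma)$. The claim follows for $\gamma\le1/32$.

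If $V>K$, take instead $\varphi(s)=-s+\sigma s^2/2$ with $\sigma=\gamma/K^2$. In this case too, $\sigma\ge c\Lambda(K,M,\delta)$. Induction gives $\sigma|\hat s_k|\le1$ and $|\Delta s_k|\le2k$ for $k\le K$. Thus $s_k\le2\gamma/\sigma$, and the same conclusion follows. $\square$

**Theorem 2.** Fix any $g$ as in (1) and an admissible parameter range. There is $c>0$, depending only on $L\mu_{\min}$, $L\mu_{\max}$ and $\beta_{\max}$, with the following property. For all $K,M\ge1$ and $\delta\ge0$, there are

- a loss $f$ on square matrices, with $L$-Lipschitz gradient and strong convexity modulus $\sigma_f\ge cL\Lambda(K,M,\delta)$, and
- matrices $X^0\ne\bar X$,

such that every admissible sequence (2) of memory $M$ satisfies

$$\Psi(X^k)-\Psi(\bar X)\ \ge\ \frac12\big(\Psi(X^0)-\Psi(\bar X)\big)\ \ge\ \frac{\sigma_f}5\|X^0-\bar X\|^2\qquad(k\le K).$$

If $g$ is linear, the instance is convex and $\bar X$ is its minimizer.

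**Proof.** Take $\varphi:\mathbb R^n\to\mathbb R$ from Proposition 1 with $\nu=\mu_{\min}/\mu_{\max}$, $\bar\beta=\beta_{\max}$ and $L'=L\mu_{\max}$. Let $x^*$ be its minimizer. For large $S$, put $u=S(n,n-1,\dots,1)$ and

$$f(X)=\frac1{\mu_{\max}}\Big(\varphi(\operatorname{diag}X-u)+\frac\sigma2\sum_{i\ne j}X_{ij}^2\Big)-\sum_ig'(u_i)X_{ii}.$$

Let $X^0=\operatorname{Diag}(u)$ and $\bar X=\operatorname{Diag}(u+x^*)$. The loss has the required properties, with $\sigma_f=\sigma/\mu_{\max}$.

The parameters and $g'$ are bounded. For large $S$, induction over $k\le K$ therefore gives $X^k=\operatorname{Diag}(u+x_k)$, with $x_k$ bounded independently of $S$ and of the parameters. Indeed, the relevant diagonal entries remain positive and strictly ordered, so (2) acts entrywise.

The vectors $x_k$ obey (20) with steps $\mu_k/\mu_{\max}$, up to the errors $\mu_k\big(g'(u_i)-g'(u_i+x_{k,i})\big)$. Since $g'$ has a finite limit at infinity, these errors tend to zero uniformly as $S\to\infty$. For the same reason,

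$$\Psi(\operatorname{Diag}(u+x))-\Psi(X^0)\longrightarrow\varphi(x)/\mu_{\max}$$

uniformly on bounded sets. Strong convexity of $\varphi$ now gives the second asserted inequality for large $S$.

Suppose that the first inequality fails for arbitrarily large $S$. Pass to a subsequence on which the failing index is fixed and the finitely many parameters and memory weights converge. The limit is a sequence (20) that satisfies Definition 1 for $k<K$, which is all that the proof of Proposition 1 uses. At some $k\le K$, its error is at most half the initial error. This contradicts that proposition.

If $g$ is linear, then up to a constant $\Psi$ equals the first term of $f$ plus $g'(0)(\|X\|_*-\operatorname{tr}X)$. The latter is nonnegative and vanishes at $\bar X$. Hence $\bar X$ is the minimizer. $\square$

### 4.3. The Optimal Rate and the Role of the Extrapolation Bound

**Corollary 1.** Fix $\beta_{\max}\ge1$ and the products $L\mu_{\min}\le\frac12\cdot10^{-7}$ and $L\mu_{\max}$. Consider admissible sequences passing (3). The following statements hold with constants depending only on these three quantities.

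- (i) If $d\le L$ and $\delta\le(pK)^{-1/2}$, then

$$\sup_{\text{convex instances}}\ \inf_{\text{sequences}}\ \frac{\Psi(X^K)-\min\Psi}{R^2}\ \asymp\ \frac L{K^2}+\frac{L\sqrt p}{K^{3/2}}+\frac{pd}K .$$

- (ii) Let $\delta=d=0$. On convex instances with $f$ strongly convex of modulus at least $L/\kappa$, the optimal worst-case number of iterations needed to reduce the error below half its initial value is $\Theta(\sqrt\kappa+p^{1/3}\kappa^{2/3})$.

**Proof.** For (i), Theorem 1 with $\mu=\mu_{\min}$ gives the upper bound. Theorem 2 with $M=1/p$ gives the first two terms of the lower bound.

For the third term, let $d>0$ and $\sigma=pd/(4K)$. Take $m=n=1$, $g(t)=t$, $f(X)=\frac\sigma2(X-1)^2-X$ and $X^0=0$, so that $R=1$ and $\min\Psi=0$. By (3),

$$\tilde E_{k+1}\le\tilde E_k-\frac{pd}2|X^{k+1}-X^k|^2 .$$

Summation and the Cauchy–Schwarz inequality give $|X^K|^2\le K\sigma/(pd)=1/4$. The error is therefore at least $pd/(32K)$.

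For (ii), the upper bound follows from Theorem 1 and $LR^2\le2\kappa(\Psi(X^0)-\min\Psi)$. Conversely, if $K$ is at most a small multiple of $\sqrt\kappa+p^{1/3}\kappa^{2/3}$, the instance in Theorem 2 has $\sigma_f\ge L/\kappa$. $\square$

**Remark 2.** Part (ii) separates monotone from nonmonotone line search. Every admissible monotone selection needs order $\kappa^{2/3}$ iterations in the worst case, while the order $\sqrt\kappa$ is attainable exactly when $p=O(\kappa^{-1/2})$.

By Section 2.1, Theorem 2 also applies to FISTA with the function-value restart of [12]. Its worst-case error is therefore $\Omega(LR^2K^{-3/2})$, and it can need $\Omega(\kappa^{2/3})$ iterations to halve the error. We do not claim a matching upper bound for that uncapped scheme.

The framework of [1] formally permits coefficients greater than one. Our last result shows that this freedom matters. It uses a one-dimensional search inside an accelerated scheme, an idea found for example in [22].

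**Proposition 2.** For every convex instance there are coefficients $\alpha_k=\beta_k\ge0$, not necessarily bounded, such that (2) with $\mu_k\equiv1/L$ satisfies

$$\Psi(X^{k})\le\Psi(X^{k-1}),\qquad \Psi(X^k)-\min\Psi\le2LR^2/k^2\qquad(k\ge1).$$

**Proof.** Use the notation of Section 2.2 with $\mu=1/L$, and start from $z_0=x_0=X^0$ and $A_0=0$. If $x_k$ is optimal, take all later coefficients equal to zero. Otherwise, let $a\ge1$ solve $a^2=A_k+a$, and put $x(\tau)=\mathcal T(x_k+\tau(z_k-x_k))$.

If $F(x(1/a))\le F(x_k)$, take $\tau_k=1/a$. If not, then $F(x(0))<F(x_k)<F(x(1/a))$, and continuity gives $\tau_k\in(0,1/a)$ with $F(x(\tau_k))=F(x_k)$. Set

$$x_{k+1}=x(\tau_k),\qquad z_{k+1}=x_k+\frac{x_{k+1}-x_k}{\tau_k},\qquad A_{k+1}=A_k+\frac1{\tau_k}.$$

This is (2) with $\alpha_k=\beta_k=\tau_k(1/\tau_{k-1}-1)$ for $k\ge1$.

Let $x^*$ be the minimizer nearest to $x_0$. In both cases, (6) with $u=x^*$ shows that $A_k(F(x_k)-F^*)+\frac12\|z_k-x^*\|^2$ does not increase. Finally, $\sqrt{A_{k+1}}\ge a\ge\sqrt{A_k}+\frac12$, so $A_k\ge k^2/4$. $\square$

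## 5. Conclusions

With momentum at most one and the other parameters in fixed ranges, a bounded-memory test on objective values cannot deliver Nesterov's rate in the recursion (2). On convex instances, with small steps permitted and no sufficient decrease term, the best attainable exponent is $3/2$. Full acceleration then requires memory comparable to the number of iterations.

Three questions remain open. The first is the optimal rate for fixed $\delta>0$ and $d=0$, which our bounds place between the orders $K^{-2}$ and $K^{-3/2}$. The second is the optimal rate for a fixed momentum bound greater than one. The third is a matching upper bound for strictly concave $g$, where we have proved only the lower bound.
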